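\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\mN{\mathbb{N}}
\def\rT{\mathrm{T}}
\def\rF{\mathrm{F}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cX{\mathcal{X}}
\def\eps{\varepsilon}
\def\Im{\operatorname{Im}}
\def\Re{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Unconditional Wick-like ordering, phase decomposition and sharp frequency sampling of Hardy-Schatten norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the computation of Hardy-Schatten norms for strictly proper finite-dimensional linear stochastic systems with a Hurwitz dynamics matrix. Vladimirov and Petersen obtained the first $N$ norms of even order from a Wick-like ordering of cascaded systems, using quadratically many Lyapunov equations under an infinite sequence of controllability conditions. We remove these conditions and reduce the cascade to a block Jacobi matrix, for which $N$ Lyapunov equations suffice. Our main result removes the dependence of the computational effort on the order of the norm, at a prescribed relative accuracy. For a system with $n$ states, a known rational quadrature with $nN$ frequencies reproduces the first $N$ even norms. We find the best possible two-sided bounds on its relative error for every real order $q\geq 2$. They do not depend on the poles or the dimensions of the system. In particular, one set of $O(n/\sqrt{\eps})$ frequencies gives all the norms of orders $3\leq q\leq\infty$ with relative error at most $\eps$. For $n\geq 6$, this number is optimal in the worst case, up to a constant factor, among positive quadratures determined by the dynamics matrix. The proof shows that the contributions to the norm from different phases of the characteristic polynomial form a probability mixture of shifted copies of those for a first-order lag.
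\end{abstract}

\section{Introduction}

A stable linear system driven by a Wiener process is a basic model of a mechanical or electrical plant in a noisy environment. Its stationary output is Gaussian, and the size of the output is measured by norms of the transfer function $F$. The $\cH_2$-norm gives the root mean square value, while the $\cH_\infty$-norm gives the largest gain over the frequencies. These two norms are connected by the scale of Hardy-Schatten norms $\|F\|_q$, which are the $L^q$-norms of the singular values of $F$ on the imaginary axis.

Vladimirov and Petersen \cite{VP} relate the norms of even order to the growth rates of the output energy cumulants and build from them a class of covariance-analytic costs, including the risk-sensitive cost. Their main computational result \cite[Theorems 4, 5]{VP} uses the system transposition of \cite{VPq} to factorise the powers of the output spectral density. For a system with $n$ states, it yields $\|F\|_2,\ldots,\|F\|_{2N}$ from $N+\frac12N(N+1)$ algebraic Lyapunov equations (ALEs) of order $n$. It assumes that infinitely many recursively generated matrix pairs are controllable, which can fail for a minimal realisation of order two. A second method \cite[Theorem 6]{VP}, based on differentiating a Riccati equation, needs $N$ ALEs and no such assumption. Both methods are confined to even orders, and their cost grows without bound with the order.

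The present paper strengthens these results in two steps. First, Theorem~\ref{th:wick} establishes the Wick-like ordering for every realisation with a Hurwitz dynamics matrix. It also turns the cascade into a block Jacobi matrix. This eliminates the $\frac12N(N+1)$ additional ALEs and gives exact operator formulas for the norms of all real orders $2\leq q\leq\infty$.

The second and principal step shows that a fixed amount of computation serves all the orders at once. We sample $F$ at $nN$ frequencies, equally spaced in the phase of the characteristic polynomial, and form a weighted $\ell^q$-norm $\|F\|_{q,N}$ of the singular values. Theorems~\ref{th:main} and~\ref{th:opt} determine the infimum and supremum of $\|F\|_{q,N}/\|F\|_q$ over the systems under consideration, for each $N$ and each real $q\geq2$. One consequence is that
\begin{equation}\label{intro}
 \cos\frac{\pi}{2N}\leq\frac{\|F\|_{q,N}}{\|F\|_q}\leq\Big(\cos\frac{\pi}{2N}\Big)^{-1},
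 \qquad 3\leq q\leq\infty,\quad N\geq2,
\end{equation}
however light the damping or widely separated the time scales. Another is that $\|F\|_{2k}^{2k}$ is obtained with relative error at most $\eps$ as soon as $N\geq\sqrt{k\ln(1+2/\eps)}$.

The frequencies and weights are not new. They form a Clark measure \cite{C} of a power of a Blaschke product. Such rules are known to be exact for rational integrands with the corresponding poles; see Danchenko and Semin \cite{DS} and Chunaev and Danchenko \cite{CD}. This covers the orders $q=2,4,\ldots,2N$. The endpoint $q=\infty$ of (\ref{intro}) belongs to the classical Bernstein-type theory of rational functions, for which see \cite{BE}. Our contribution is the sharp bound for the remaining finite orders and for matrix-valued systems. Its proof uses a positive measure on the plane whose density is a sum of imaginary parts of the roots of a determinant. This idea is due to Hein\"avaara \cite{H}, who constructed such a measure for a pair of Hermitian matrices. We need a weighted version for rational matrix functions and prove it directly.

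We also note that sampling and oversampling inequalities in model spaces are studied by other methods in \cite{BJKS,HJK}. If only the $\cH_\infty$-norm is wanted, bisection \cite{BBK} converges faster than (\ref{intro}). All our error bounds refer to exact arithmetic.

The exposition proceeds in the following order.
Section~\ref{sec:sys} fixes the systems and norms.
Section~\ref{sec:wick} treats the Wick-like ordering.
Section~\ref{sec:phase} establishes the phase decomposition of the norms.
Section~\ref{sec:main} derives the error bounds from it.
Section~\ref{sec:opt} proves their optimality.
Section~\ref{sec:ex} works out two examples.
Section~\ref{sec:conc} summarises the results.

\section{Finite-dimensional systems and norms of real order}\label{sec:sys}

Let $Z$ be the stationary output of the system
\[
 \rd X=AX\rd t+B\rd W,\qquad Z=CX,
\]
where $W$ is a standard Wiener process, $A\in\mR^{n\times n}$, $B\in\mR^{n\times m}$ and $C\in\mR^{p\times n}$. With the system conjugate $G^\sim(s):=G(-\overline s)^*$, the transfer function and the output spectral density are
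\[
 F:=CEB,\qquad S:=FF^\sim,\qquad\text{where}\quad E(s):=(sI_n-A)^{-1}.
\]
Throughout the paper, \emph{$A$ is Hurwitz and $F$ is not identically zero}. Neither controllability nor observability is assumed. The covariance function $K(t)=\frac1{2\pi}\int_\mR\re^{i\omega t}S(i\omega)\rd\omega=K(-t)^\rT$ is continuous and decays exponentially.

For a matrix $M$ with singular values $\sigma_j(M)$, put $\|M\|_{(q)}^q:=\sum_j\sigma_j(M)^q$. We write $\|M\|$ and $\|M\|_\rF$ for the operator and Frobenius norms. The Hardy-Schatten norm of order $q>1$ and the cost with a shaping function $\varphi$, $\varphi(0)=0$, are given by
\[
 \|F\|_q^q:=\frac1{2\pi}\int_\mR\|F(i\omega)\|_{(q)}^q\rd\omega,
 \qquad
 J_\varphi(F):=\frac1{2\pi}\int_\mR\Tr\varphi(S(i\omega))\rd\omega .
\]
As $q\to\infty$, the norm tends to $\|F\|_\infty:=\max_\omega\|F(i\omega)\|$. The solution $V$ of the ALE $AV+VA^\rT+U=0$ is denoted by $\cL_A(U)$. Also, $x_+:=\max(x,0)$, and $M_+$ is the positive part of a Hermitian matrix $M$.

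\section{Wick-like ordering without controllability conditions}\label{sec:wick}

Starting from $B_0:=B$ and $C_0:=C$, define
\begin{equation}\label{rec}
 \gamma_j:=\cL_A(B_jB_j^\rT),\qquad B_{j+1}:=\gamma_jC_j^\rT,\qquad C_{j+1}:=B_j^\rT\gamma_j^\dagger,\qquad j\geq0,
\end{equation}
where $\dagger$ is the Moore-Penrose inverse. The hypothesis of \cite[Theorems 4, 5]{VP} is that every $\gamma_j$ is nonsingular. In that case, (\ref{rec}) is the recurrence used there, with $C_j=\rho_j^\rT$ for $j\geq1$ in the notation of \cite{VP}. In general, the image $\cX_j\subset\mC^n$ of $\gamma_j$ is the smallest $A$-invariant subspace containing the columns of $B_j$. Hence,
\begin{equation}\label{range}
 \gamma_j\gamma_j^\dagger B_j=B_j,\qquad \gamma_j\gamma_j^\dagger EB_j=EB_j,\qquad \cX_{j+1}\subset\cX_j.
\end{equation}
We associate with (\ref{rec}) the stable systems
\[
 F_j:=C_jEB_j,\qquad \Theta_j:=C_{j+1}EB_j-I.
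\]
The next lemma expresses the transposition of \cite[Lemma 2]{VPq} through an all-pass factor, in a form which allows singular Gramians.

\begin{lemma}\label{lem:trans}
For every $j\geq0$, the square matrix $\Theta_j$ is unitary on the imaginary axis, and
\begin{equation}\label{trans}
 \Theta_jB_j^\rT E^\sim=C_{j+1}E\gamma_j,\qquad F_{j+1}=\Theta_jF_j^\sim.
\end{equation}
\end{lemma}
\begin{proof}
The ALE for $\gamma_j$ reads $B_jB_j^\rT=(sI-A)\gamma_j+\gamma_j(-sI-A^\rT)$, so that
\begin{equation}\label{split}
 EB_jB_j^\rT E^\sim=E\gamma_j+\gamma_jE^\sim.
\end{equation}
Multiply (\ref{split}) on the left by $C_{j+1}$. Since $C_{j+1}\gamma_j=B_j^\rT$ by (\ref{range}), this gives the first identity in (\ref{trans}). Right multiplication by $C_j^\rT$ gives the second. Finally,
\[
 \Theta_j\Theta_j^\sim=\Theta_jB_j^\rT E^\sim\gamma_j^\dagger B_j-\Theta_j=C_{j+1}EB_j-\Theta_j=I.\qedhere
\]
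\end{proof}

The Gramians determine a block Jacobi matrix and a block column,
\[
 \cM:=\begin{bmatrix}0&M_0^\rT&&\\ M_0&0&M_1^\rT&\\ &M_1&0&\ddots\\ &&\ddots&\ddots\end{bmatrix},
 \qquad
 \xi:=\begin{bmatrix}\gamma_0^{1/2}C^\rT\\0\\0\\\vdots\end{bmatrix},
 \qquad
 M_j:=\gamma_{j+1}^{1/2}(\gamma_j^\dagger)^{1/2}.
\]
Their truncations to the first $N$ blocks, denoted by $\cM_N$ and $\xi_N$, involve only $\gamma_0,\ldots,\gamma_{N-1}$.

\begin{theorem}\label{th:wick}
For every system of Section~\ref{sec:sys}, the following statements hold.
\begin{itemize}
\item[(a)] $S^k=G_k^\sim G_k$ for all $k\in\mN$, where $G_k:=F_k\cdots F_2F_1$.
\item[(b)] $\|F\|_{2k}^{2k}=k\|\cM_N^{k-1}\xi_N\|_\rF^2$ for $k=1,\ldots,N$.
\item[(c)] The operator norm of $\cM$ on $\ell^2$ is $\|F\|_\infty$. For every $\varphi\in C^1[0,\|F\|_\infty^2]$ with $\varphi(0)=0$,
\begin{equation}\label{Jphi}
 J_\varphi(F)=\Tr\big(\xi^\rT\varphi'(\cM^2)\xi\big).
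\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:trans}, $F_{j+1}^\sim F_{j+1}=F_jF_j^\sim$. Therefore, $F_j^\sim(F_jF_j^\sim)^lF_j=(F_{j-1}F_{j-1}^\sim)^{l+1}$ for $j\geq1$ and $l\geq0$. Applying this to $G_k^\sim G_k$ with $j=k,k-1,\ldots,1$ proves (a).

Let $\cH^-\subset L^2(i\mR,\rd\omega/2\pi)$ consist of the Fourier transforms of vector signals supported on $t\leq0$, and let $\Pi$ be the orthogonal projection onto $\cH^-$. This subspace is invariant under multiplication by $F^\sim$ and $\Theta_j^\sim$, and $\Pi$ annihilates stable strictly proper functions. Operators will act on matrix functions columnwise. Put $O_j:=B_j^\rT E^\sim(\gamma_j^\dagger)^{1/2}$. Since $\gamma_j$ is the Gramian of $(A,B_j)$, the map $x\mapsto O_jx\in\cH^-$ is a partial isometry with initial space $\cX_j$. By (\ref{trans}), the function $\Theta_jO_j=C_{j+1}E\gamma_j^{1/2}$ is stable and strictly proper, whence
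\begin{equation}\label{orth}
 O_jx\perp\Theta_j^\sim\cH^-,\qquad x\in\mC^n.
\end{equation}
Moreover, (\ref{range})--(\ref{split}) give
\begin{equation}\label{three}
 F_jO_j=C_jE\gamma_j^{1/2}+O_{j+1}M_j,
 \qquad
 C_jE\gamma_j^{1/2}=\Theta_{j-1}O_{j-1}M_{j-1}^\rT,
\end{equation}
for $j\geq0$ and $j\geq1$, respectively.

Define the all-pass functions $U_0:=I_m$, $U_1:=I_p$ and $U_{j+2}:=U_j\Theta_j^\sim$. Then $FU_j=U_{j+1}F_j$ for even $j$, and $F^\sim U_j=U_{j+1}F_j$ for odd $j$. Indeed, each of these identities follows from the conjugate of the preceding one, because $U_jF_j^\sim=U_{j+2}F_{j+1}$. Regard the columns of $e_j:=U_jO_j$ as taking values in $\mC^m\oplus\mC^p$, in the first summand for even $j$ and in the second for odd $j$. By (\ref{orth}), different $e_j$ have orthogonal ranges in $\cH^-$. Thus, $\cE:(x_j)\mapsto\sum_je_jx_j$ is a partial isometry. Its initial space $\bigoplus_j\cX_j$ contains the columns of $\cM$ and $\xi$. Multiplication of (\ref{three}) by $U_{j+1}$ yields
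\[
 \Pi\Lambda e_j=e_{j-1}M_{j-1}^\rT+e_{j+1}M_j,
 \qquad \Lambda:=\begin{bmatrix}0&F^\sim\\F&0\end{bmatrix},
\]
where the first term is absent for $j=0$. Hence, $\Pi\Lambda\cE=\cE\cM$ on finitely supported sequences, and so $\|\cM\|\leq\|F\|_\infty$.

The two components of $\cE\xi$ are $F^\sim$ and $0$. This gives $\|\xi\|_\rF=\|F\|_2$ and shows that the components of $\cE\cM\xi$ are $0$ and $\Pi S$. On the second summand of $\cH^-$, the operator $(\Pi\Lambda)^2$ acts as $g\mapsto\Pi(Sg)$. In the time domain, it is the integral operator on the negative half-line with the kernel $K(t-t')$. Consequently, for $k\geq2$,
\begin{equation}\label{cyc}
 \|\cM^{k-1}\xi\|_\rF^2=\int_{(-\infty,0)^{k-1}}\Tr\big(K(t_0-t_1)K(t_1-t_2)\cdots K(t_{k-1}-t_0)\big)\rd t_1\cdots\rd t_{k-1},
\end{equation}
with $t_0:=0$. The same integral over $\mR^{k-1}$ converges absolutely and equals $\|F\|_{2k}^{2k}$ by the convolution theorem. Split $\mR^{k-1}$ into $k$ regions according to which of $t_0,\ldots,t_{k-1}$ is the largest. The integrand is invariant under cyclic permutations and common translations of these $k$ variables, so the regions contribute equally. Hence, (\ref{cyc}) equals $\frac1k\|F\|_{2k}^{2k}$. Since $\cM^l\xi$ is supported on the first $l+1$ blocks, (b) follows.

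This also proves (\ref{Jphi}) for polynomials. Both sides of (\ref{Jphi}) are bounded in absolute value by $\|F\|_2^2\max|\varphi'|$, so the general case follows by uniform approximation of $\varphi'$. If $\|\cM\|<\|F\|_\infty$ held, the function $\varphi(z)=(z-\|\cM\|^2)_+^2$ would make the left-hand side of (\ref{Jphi}) positive and the right-hand side zero. This completes the proof of (c).
\end{proof}

The proof identifies the Wick-like ordering with a block version of the Golub-Kahan bidiagonalisation \cite{GK}. The cyclic symmetry in (\ref{cyc}) is a classical device in the theory of translation kernels; cf.\ Kac \cite{K}. Unlike the Taylor series representation in \cite{VP}, formula (\ref{Jphi}) needs no analyticity, and it applies to $\varphi(z)=z^{q/2}$ for any real $q\geq2$. However, it involves an infinite matrix. The following sections give a finite computation with an error bound which is uniform in $q$.

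\section{Phase decomposition of the Hardy-Schatten norms}\label{sec:phase}

Let $-a_j+ib_j$, with $a_j>0$ and $j=1,\ldots,n$, be the eigenvalues of $A$ with multiplicity, and put
\[
 \chi(z):=i^n\det(izI_n-A)=\prod_{j=1}^n(b_j-z+ia_j).
\]
On the real line, $\chi=|\chi|\re^{i\vartheta}$, where
\begin{equation}\label{phase}
 \vartheta(\omega):=\sum_{j=1}^n\Big(\frac\pi2+\arctan\frac{\omega-b_j}{a_j}\Big),
 \qquad
 \vartheta'(\omega)=\sum_{j=1}^n\frac{a_j}{a_j^2+(\omega-b_j)^2}>0.
\end{equation}
The phase $\vartheta$ maps $\mR$ onto $(0,n\pi)$. For $0<\alpha<\pi$, we collect the $n$ frequencies whose phase is $\alpha$ modulo $\pi$:
\begin{equation}\label{D}
 D_q(\alpha):=\sum_{l=0}^{n-1}\frac{\|F(iv_l)\|_{(q)}^q}{2\vartheta'(v_l)},
 \qquad v_l:=\vartheta^{-1}(\alpha+l\pi).
\end{equation}
Taking $\vartheta$ as the integration variable gives
\begin{equation}\label{mean}
 \|F\|_q^q=\frac1\pi\int_0^\pi D_q(\alpha)\rd\alpha.
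\end{equation}
For the first-order lag $F(s)=1/(s+1)$, we have $|F|=\sin\vartheta$ and $\vartheta'=\sin^2\vartheta$, so that $D_q(\alpha)=\frac12\sin^{q-2}\alpha$. Theorem~\ref{th:mix} below shows that $D_q$ is always a positive mixture of shifts of this function. It rests on the following identity.

\begin{lemma}\label{lem:roots}
Let $v_0,\ldots,v_{n-1}$ be distinct real numbers, let $R_0,\ldots,R_{n-1}$ be nonsingular Hermitian matrices of order $d$, and let $R(z):=\sum_lR_l/(z-v_l)$. For $\lambda\in\mC\setminus\{0\}$, denote by $u(\lambda)$ the sum of $(-\Im z)_+$ over the roots, counted with multiplicity, of the polynomial
\[
 P_\lambda(z):=\det\big(I_d-\lambda^{-1}R(z)\big)\prod_l(z-v_l)^d.
\]
Then
\begin{equation}\label{sumrule}
 \frac1\pi\int_\mR u(\lambda)\rd\lambda=\sum_l\Tr(R_l)_+-\Tr\Big(\sum_lR_l\Big)_+.
\end{equation}
\end{lemma}
\begin{proof}
Put $\Delta:=\diag_l(v_lI_d)$, $\Gamma:=\diag_l(R_l)$ and $V:=[I_d\ \cdots\ I_d]^\rT$. Since $R(z)=V^\rT(zI-\Delta)^{-1}\Gamma V$, the function $P_\lambda$ is the characteristic polynomial of
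\[
 H(\lambda):=\Delta+\lambda^{-1}\Gamma VV^\rT.
\]
In particular, $u$ is continuous on $\mC\setminus\{0\}$.

If $\Im\lambda>0$, then $P_\lambda$ has no real roots. Indeed, $R(z)$ is Hermitian at a real point $z$ other than the poles, while $P_\lambda(v_l)=\det(-R_l/\lambda)\prod_{j\neq l}(v_l-v_j)^d\neq0$. The sum of the roots in the lower half-plane is therefore holomorphic in $\lambda$ for $\Im\lambda>0$, being locally a contour integral of $zP_\lambda'(z)/(2\pi iP_\lambda(z))$. Thus, $u$ is a nonnegative harmonic function in the upper half-plane. By the Herglotz representation \cite[Chapter I]{G},
\[
 u(\lambda)=c\Im\lambda+\int_\mR\frac{\Im\lambda}{|\lambda-x|^2}\,\mu(\rd x)
\]
for some $c\geq0$ and a positive measure $\mu$, which is locally the weak limit of $\frac1\pi u(x+iy)\rd x$ as $y\downarrow0$. By continuity of $u$, we have $\mu(\rd x)=\frac1\pi u(x)\rd x$ on $\mR\setminus\{0\}$. The left-hand side of (\ref{sumrule}) is thus $\mu(\mR)-\mu(\{0\})$. We find both masses from
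\begin{equation}\label{yu}
 y\,u(iy)=cy^2+\int_\mR\frac{y^2}{x^2+y^2}\,\mu(\rd x),\qquad y>0.
\end{equation}

As $\lambda\to\infty$, the polynomial $\lambda^dP_\lambda(v_l+\zeta/\lambda)$ tends, locally uniformly in $\zeta$, to a nonzero multiple of $\det(\zeta I_d-R_l)$. Hence, as $y\to+\infty$, the $nd$ roots of $P_{iy}$ are $v_l+(r+o(1))/(iy)$, where $r$ runs over the eigenvalues of $R_l$ and $l=0,\ldots,n-1$. It follows that $y\,u(iy)\to\sum_l\Tr(R_l)_+$. By (\ref{yu}), $c=0$ and this limit is $\mu(\mR)$.

Next, $-y\Im z=\Re(iyz)$, so $y\,u(iy)$ is the sum of $(\Re\zeta)_+$ over the eigenvalues $\zeta$ of $iyH(iy)$. As $y\downarrow0$, this matrix tends to $\Gamma VV^\rT$, whose nonzero eigenvalues are those of $V^\rT\Gamma V=\sum_lR_l$. By (\ref{yu}), $\mu(\{0\})=\Tr(\sum_lR_l)_+$.
\end{proof}

In what follows, a zeroth power is understood as $1$, and
\[
 c_q:=\frac1\pi\int_0^\pi\sin^{q-2}\alpha\,\rd\alpha,\qquad q>1.
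\]

\begin{theorem}\label{th:mix}
For every system of Section~\ref{sec:sys} and every real $q>1$, there is a probability measure $\nu$ on $[0,\pi)$ such that
\begin{equation}\label{mix}
 D_q(\alpha)=\frac{\|F\|_q^q}{c_q}\int_{[0,\pi)}|\sin(\alpha-\beta)|^{q-2}\,\nu(\rd\beta)
 \qquad\text{for all }\alpha\in(0,\pi).
\end{equation}
\end{theorem}
\begin{proof}
The function $Q(z):=\chi(z)F(iz)$ is a matrix polynomial of degree less than $n$, and so is
\[
 Y(z):=\begin{bmatrix}0&Q(\overline z)^*\\Q(z)&0\end{bmatrix},
\]
which has order $d:=m+p$. For real $\omega$, the matrix $Y(\omega)$ is Hermitian, and its nonzero eigenvalues are the nonzero numbers $\pm|\chi(\omega)|\sigma_j(F(i\omega))$. Write $\chi=\chi_1+i\chi_2$, where $\chi_1$ and $\chi_2$ have real coefficients. Their leading terms are $(-z)^n$ and $a(-z)^{n-1}$, respectively, with $a:=\sum_ja_j$.

For $x=(x_1,x_2)\in\mR^2$ with $x_1\neq0$, define
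\begin{equation}\label{eta}
 \eta(x):=\frac1\pi\sum_z(-\Im z)_+,
\end{equation}
where the sum is over the $nd$ roots of $\det\big((x_1\chi_1(z)+x_2\chi_2(z))I_d-Y(z)\big)$. The function $\eta$ is continuous and nonnegative on its domain. It is also even, because $\diag(I_m,-I_p)$ conjugates $Y$ to $-Y$. We will compute its integrals over straight lines.

Fix $\alpha\in(0,\pi)$ and $t>0$, and parameterise the line $x_1\cos\alpha+x_2\sin\alpha=t$ by
\[
 x(t,\lambda):=\Big(-\lambda\sin\alpha,\ \frac{t}{\sin\alpha}+\lambda\cos\alpha\Big),\qquad\lambda\in\mR.
\]
The polynomial $h:=\chi_2\cos\alpha-\chi_1\sin\alpha$ has degree $n$ and equals $|\chi|\sin(\vartheta-\alpha)$ on $\mR$. Its roots are therefore the $n$ points $v_l$ in (\ref{D}), and
\[
 h'(v_l)=(-1)^l|\chi(v_l)|\vartheta'(v_l),\qquad \chi_2(v_l)=(-1)^l|\chi(v_l)|\sin\alpha.
\]
We thus have the following partial fraction expansion of a strictly proper function:
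\[
 R(z):=\frac1{h(z)}\Big(Y(z)-\frac{t\chi_2(z)}{\sin\alpha}I_d\Big)=\sum_{l=0}^{n-1}\frac{R_l}{z-v_l},
 \qquad
 R_l=\frac1{\vartheta'(v_l)}\Big(\frac{(-1)^lY(v_l)}{|\chi(v_l)|}-tI_d\Big).
\]
The residues $R_l$ are Hermitian, and they are nonsingular for all but finitely many $t$. Since $sF(s)\to CB$ as $s\to\infty$, their sum is
\[
 \sum_lR_l=\lim_{z\to\infty}zR(z)=\frac1{\sin\alpha}\begin{bmatrix}0&(iCB)^*\\iCB&0\end{bmatrix}-\frac{at}{\sin^2\alpha}I_d.
\]
At $x=x(t,\lambda)$ with $\lambda\neq0$, the determinant which defines (\ref{eta}) equals $(\lambda h)^d\det(I_d-\lambda^{-1}R)$. Hence, $\eta(x(t,\lambda))=u(\lambda)/\pi$ in the notation of Lemma~\ref{lem:roots}. With $\tau_t(M):=\sum_j(\sigma_j(M)-t)_+$, that lemma gives
\begin{equation}\label{radon}
 \sum_{l=0}^{n-1}\frac{\tau_t(F(iv_l))}{\vartheta'(v_l)}
 =\frac a{\sin^2\alpha}\,\tau_t\Big(\frac{\sin\alpha}aCB\Big)+\int_\mR\eta(x(t,\lambda))\rd\lambda
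\end{equation}
for all but finitely many $t>0$.

Multiply (\ref{radon}) by $\frac12q(q-1)t^{q-2}$ and integrate over $t>0$, using
\[
 q(q-1)\int_0^\infty t^{q-2}\tau_t(M)\rd t=\|M\|_{(q)}^q.
\]
The map $(t,\lambda)\mapsto x(t,\lambda)$ has unit Jacobian. The last term of (\ref{radon}) therefore produces the integral of $|x_1\cos\alpha+x_2\sin\alpha|^{q-2}\eta(x)$ over a half-plane with the origin on its boundary. This integrand is even, so the half-plane can be replaced by $\{(-r\sin\beta,r\cos\beta):r>0,\ 0<\beta<\pi\}$. By Tonelli's theorem,
\begin{equation}\label{explicit}
\begin{split}
 D_q(\alpha)={}&\frac{\|CB\|_{(q)}^q}{2a^{q-1}}\sin^{q-2}\alpha\\
 &+\frac{q(q-1)}2\int_0^\pi|\sin(\alpha-\beta)|^{q-2}\int_0^\infty r^{q-1}\eta(-r\sin\beta,r\cos\beta)\,\rd r\,\rd\beta.
\end{split}
\end{equation}
The right-hand side is the integral of $|\sin(\alpha-\beta)|^{q-2}$ against a positive measure which does not depend on $\alpha$, the first term corresponding to an atom at $\beta=0$. Averaging over $\alpha$ and using (\ref{mean}) shows that this measure has total mass $\|F\|_q^q/c_q$. Its normalisation yields (\ref{mix}).
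\end{proof}

\section{Computing the norms from a single set of frequencies}\label{sec:main}

For $N\in\mN$, define the frequencies and weights
\begin{equation}\label{nodes}
 \omega_l:=\vartheta^{-1}\Big(\frac{(2l-1)\pi}{2N}\Big),\qquad w_l:=\frac1{2N\vartheta'(\omega_l)},\qquad l=1,\ldots,nN.
\end{equation}
They depend only on $N$ and the spectrum of $A$, and each $\omega_l$ solves a scalar monotone equation. Put
\begin{equation}\label{disc}
 \|F\|_{q,N}^q:=\sum_{l=1}^{nN}w_l\big\|C(i\omega_lI_n-A)^{-1}B\big\|_{(q)}^q,
 \qquad
 \|F\|_{\infty,N}:=\max_l\|F(i\omega_l)\|.
\end{equation}
Once the singular values of these $nN$ matrices are found, no further matrix computation is needed for any $q$. The accuracy of (\ref{disc}) is governed by the scalar function
\[
 \kappa_{q,N}(\beta):=\frac1{Nc_q}\sum_{j=1}^N|\sin(\alpha_j-\beta)|^{q-2},\qquad\alpha_j:=\frac{(2j-1)\pi}{2N}.
\]
For $q\geq2$, it is continuous, even and $\pi/N$-periodic, and its mean value is $1$.

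\begin{theorem}\label{th:main}
For every system of Section~\ref{sec:sys}, every $N\in\mN$ and every real $q\geq2$, the ratio $\varrho_{q,N}:=\|F\|_{q,N}^q/\|F\|_q^q$ satisfies
\begin{equation}\label{sharp}
 \min_\beta\kappa_{q,N}(\beta)\leq\varrho_{q,N}\leq\max_\beta\kappa_{q,N}(\beta).
\end{equation}
In particular:
\begin{itemize}
\item[(a)] $\varrho_{2k,N}=1$ for $k=1,\ldots,N$, and $|\varrho_{2k,N}-1|\leq2/(\re^{N^2/k}-1)$ for all $k\in\mN$;
\item[(b)] $|\varrho_{q,N}-1|\leq N^{1-q}$ for $2\leq q\leq4$;
\item[(c)] the inequalities (\ref{intro}) hold for $3\leq q\leq\infty$ and $N\geq2$.
\end{itemize}
\end{theorem}
\begin{proof}
Grouping the frequencies (\ref{nodes}) by their phase modulo $\pi$ gives $\|F\|_{q,N}^q=\frac1N\sum_{j=1}^ND_q(\alpha_j)$. By Theorem~\ref{th:mix}, $\varrho_{q,N}=\int\kappa_{q,N}\,\rd\nu$, which proves (\ref{sharp}).

Since $\kappa_{2,N}=1$, we can assume that $q>2$. We use the classical Fourier expansion
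\begin{equation}\label{four}
 |\sin\alpha|^{q-2}=c_q\Big(1+2\sum_{l\geq1}r_l\cos2l\alpha\Big),
 \qquad r_l=\prod_{j=1}^l\frac{2j-q}{2j+q-2},
\end{equation}
which converges absolutely because $r_l=O(l^{1-q})$. Averaging over the points $\alpha_j-\beta$ removes the harmonics with $l$ not divisible by $N$. Hence,
\begin{equation}\label{alias}
 |\varrho_{q,N}-1|\leq\max_\beta|\kappa_{q,N}(\beta)-1|\leq2\sum_{j\geq1}|r_{jN}|.
\end{equation}

If $q=2k$, then $r_l=0$ for $l\geq k$. For $j<k$, the $j$th factor in (\ref{four}) has absolute value $\frac{1-x}{1+x}\leq\re^{-2x}$, where $x=\frac{2j-1}{2k-1}$. Thus, $|r_l|\leq\re^{-l^2/k}$ for all $l$, and (a) follows from (\ref{alias}) by comparison with a geometric series.

If $2<q\leq4$, then every $r_l$ is nonpositive, and (\ref{four}) at $\alpha=0$ gives $2\sum_l|r_l|=1$. For $j\geq2$ and $x=\frac1{2j-1}$, the convexity of $\operatorname{artanh}$ on $[0,1)$ implies that
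\[
 0\leq\frac{2j-q}{2j+q-2}=\frac{1-(q-1)x}{1+(q-1)x}\leq\Big(\frac{1-x}{1+x}\Big)^{q-1}=\Big(\frac{j-1}j\Big)^{q-1}.
\]
The sequence $l^{q-1}|r_l|$ is therefore nonincreasing. Hence, $|r_{jN}|\leq N^{1-q}|r_j|$, and (\ref{alias}) yields (b).

If $3\leq q<\infty$, then $g(\beta):=\kappa_{q,N}(\beta)^{1/(q-2)}$ is the value of a seminorm on $\mR^2$ at $(\cos\beta,\sin\beta)$. Let $\beta_0$ maximise $g$, and take a linear functional which is dominated by the seminorm and agrees with it at $(\cos\beta_0,\sin\beta_0)$. On the unit circle, this functional also attains its maximum at $\beta_0$, so it equals $g(\beta_0)\cos(\beta-\beta_0)$. By periodicity, $g$ takes all its values on $|\beta-\beta_0|\leq\frac\pi{2N}$. Therefore,
\[
 \min\kappa_{q,N}\geq\Big(\cos\frac\pi{2N}\Big)^{q-2}\max\kappa_{q,N}.
\]
Since $\min\kappa_{q,N}\leq1\leq\max\kappa_{q,N}$, the $q$th root of (\ref{sharp}) gives (c) for finite $q$. The case $q=\infty$ follows by passing to the limit.
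\end{proof}

For example, $N=12$ gives the norms of orders $2,4,\ldots,24$ exactly and every norm of order $3\leq q\leq\infty$ within one per cent. The frequencies (\ref{nodes}) are symmetric about the origin, so this takes $6n$ evaluations of $F$. In general, (c) guarantees relative error at most $\eps\in(0,1)$ with $nN=O(n/\sqrt\eps)$ frequencies.

It is useful to compare this with what exactness alone provides. If $\psi$ is a polynomial of degree less than $N$, the rule is exact for the shaping functions $z$ and $z\psi(z)$. Since the weights are positive,
\[
 \Big|J_\varphi(F)-\sum_{l=1}^{nN}w_l\Tr\varphi(S(i\omega_l))\Big|
 \leq2\|F\|_2^2\sup_{0<z\leq\|F\|_\infty^2}\Big|\frac{\varphi(z)}z-\psi(z)\Big|.
\]
This gives geometric convergence for every covariance-analytic cost. For $\varphi(z)=z^{q/2}$ with $q>2$, however, the resulting relative error bound contains the factor $\|F\|_2^2\|F\|_\infty^{q-2}/\|F\|_q^q$. That factor can be arbitrarily large when a narrow resonance rises above a broad background. Theorem~\ref{th:main} is free of it.

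\section{Optimality of the bounds and of the number of frequencies}\label{sec:opt}

The worst case in (\ref{sharp}) is approached by a lightly damped oscillator in series with an all-pass filter. The filter shifts the phase at the resonance without affecting the norms.

\begin{theorem}\label{th:opt}
(a) For every real $q\geq2$, every $N\in\mN$ and every $n\geq3$, the bounds in (\ref{sharp}) are the infimum and the supremum of $\varrho_{q,N}$ over the systems of Section~\ref{sec:sys} with $n$ states and $m=p=1$.

(b) Let $A$ be the Jordan block of order $n\geq6$ with the eigenvalue $-1$, and let $0<\eps<\frac12$. Suppose real frequencies $\widehat\omega_1,\ldots,\widehat\omega_L$ and positive weights $\widehat w_1,\ldots,\widehat w_L$ satisfy
\[
 \Big(\sum_{l=1}^L\widehat w_l|F(i\widehat\omega_l)|^{2k}\Big)^{1/(2k)}\geq(1-\eps)\|F\|_{2k}
\]
for all $k\in\mN$, $B\in\mR^{n\times1}$ and $C\in\mR^{1\times n}$. Then $L\geq n/(52\sqrt\eps)$.
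\end{theorem}
\begin{proof}
(a) For $0<\delta<b$, take a minimal real realisation of
\[
 F(s)=\Big(\frac\delta{s+\delta-i}+\frac\delta{s+\delta+i}\Big)\Big(\frac{s-b}{s+b}\Big)^{n-2}.
\]
The pole $-b$ contributes $\vartheta_0(\omega):=(n-2)(\frac\pi2+\arctan\frac\omega b)$ to (\ref{phase}). Fix $b$ so that $\beta:=\vartheta_0(1)$ is not an odd multiple of $\frac\pi{2N}$, and let $\delta\to0$. With $\omega=1+\delta y$ and $\theta:=\frac\pi2+\arctan y$, we have
\[
 \vartheta(\omega)\to\pi+\beta+\theta,\qquad|F(i\omega)|\to\sin\theta,\qquad\delta\,\vartheta'(\omega)\to\sin^2\theta
\]
locally uniformly in $y$. Hence, the $N$ frequencies (\ref{nodes}) with phases in $(\pi+\beta,2\pi+\beta)$ contribute $\frac12\delta c_q\kappa_{q,N}(\beta)+o(\delta)$ to $\|F\|_{q,N}^q$. Their mirror images near $-1$ contribute the same amount.

Away from $\pm1$, the phase $\vartheta$ converges to $\vartheta_0$ with added jumps of $\pi$ at $-1$ and $1$. The remaining frequencies therefore tend to finite limits different from $\pm1$. Their weights stay bounded because $\vartheta'\geq\vartheta_0'$, and so they contribute $O(\delta^q)=o(\delta)$.

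For $\omega\geq0$, we have $|F(i\omega)|\leq2(1+y^2)^{-1/2}$. By symmetry and dominated convergence,
\[
 \frac1\delta\|F\|_q^q\to\frac1\pi\int_\mR(1+y^2)^{-q/2}\rd y=c_q.
\]
Thus, $\varrho_{q,N}\to\kappa_{q,N}(\beta)$. As $b$ varies, $\beta$ runs over $(\frac12(n-2)\pi,(n-2)\pi)$ with finitely many points removed. Being even and $\pi$-periodic, the continuous function $\kappa_{q,N}$ takes all its values on the closure of this set. This proves (a).

(b) Letting $k\to\infty$ gives $\max_l|F(i\widehat\omega_l)|\geq(1-\eps)\|F\|_\infty$. Put $x:=1/(1+\omega^2)$. By spectral factorisation, every polynomial $f(x)$ of degree at most $n$, which vanishes at $0$ and is nonnegative on $[0,1]$, equals $|F(i\omega)|^2$ for some $B$ and $C$. Let $r$ be the largest odd integer not exceeding $n/2$, so that $r\geq\max(3,n/3)$. For $x_0\in[\frac12,1]$, take
\[
 f(x):=\frac{x(2x_0-x)}{x_0^2}\,T(v)^2,
 \qquad
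 T(v):=\frac{\sin rv}{r\sin v}=\frac1r\sum_{|j|\leq(r-1)/2}\cos2jv,
\]
where $v:=\arcsin(x-x_0)$. This is a polynomial in $x$ of degree $2r\leq n$, with $f(0)=0$, $f(x_0)=1$ and $0\leq f(x)\leq T(v)^2$ on $[0,1]$.

If $\frac\pi r\leq|v|\leq\frac\pi2$, then $|T(v)|\leq\frac12$. If $|v|\leq\frac\pi r$, then the inequality $\cos y\leq1-2y^2/\pi^2$ on $[-\pi,\pi]$ gives
\[
 0\leq T(v)\leq1-\frac{2(r^2-1)v^2}{3\pi^2}\leq1-\Big(\frac{nv}{13}\Big)^2.
\]
Consequently, $f(x)\geq(1-\eps)^2$ implies that $|x-x_0|\leq|v|\leq13\sqrt\eps/n$. The $L$ intervals of length $26\sqrt\eps/n$ centred at the points $1/(1+\widehat\omega_l^2)$ must therefore cover $[\frac12,1]$, which proves (b).
\end{proof}

Part (b) concerns rules whose frequencies and weights are common to all the orders. It does not restrict algorithms of other kinds, such as those which reconstruct $F$ from its samples.

\section{Two illustrative examples}\label{sec:ex}

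The system $F(s)=\frac{s-1}{(s+1)(s+2)}$ has the minimal realisation $A=\diag(-1,-2)$, $B=[1\ \ 1]^\rT$, $C=[-2\ \ 3]$. The recurrence (\ref{rec}) gives
\[
 \gamma_0=\begin{bmatrix}1/2&1/3\\1/3&1/4\end{bmatrix},\qquad
 B_1=\begin{bmatrix}0\\1/12\end{bmatrix},\qquad
 \gamma_1=\begin{bmatrix}0&0\\0&1/576\end{bmatrix}.
\]
Since $\gamma_1$ is singular, \cite[Theorems 4, 5]{VP} do not apply. Theorem~\ref{th:wick} applies with $F_j(s)=1/(s+2)$ for all $j\geq1$. It yields, for instance, $\|F\|_4^4=2C\gamma_1C^\rT=\frac1{32}$, in agreement with direct integration of $(4+\omega^2)^{-2}/(2\pi)$.

For a minimal realisation of $F(s)=(s+1)^{-2}$, the roots in (\ref{eta}) solve the equations $x_1(z^2-1)-2x_2z=\pm1$. Hence,
\[
 \eta(x)=\frac1{\pi|x_1|}\sqrt{(|x_1|-x_1^2-x_2^2)_+},
\]
and (\ref{explicit}) shows that $\nu$ has a density proportional to $\sin^{q-1}\beta$. With $N=2$, the frequencies are $\pm(\sqrt2-1)$ and $\pm(\sqrt2+1)$, and
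\[
 \|F\|_{q,2}^q=\frac14\bigg(\Big(\frac{2+\sqrt2}4\Big)^{q-1}+\Big(\frac{2-\sqrt2}4\Big)^{q-1}\bigg),
 \qquad \|F\|_q^q=\frac12c_{2q}.
\]
Both expressions equal $\frac14$ at $q=2$ and $\frac5{32}$ at $q=4$. At $q=6$, their ratio is $\frac{58}{63}$, which lies in the interval $[\frac23,\frac43]$ given by (\ref{sharp}).

\section{Conclusion}\label{sec:conc}

For strictly proper finite-dimensional systems with a Hurwitz dynamics matrix, we have established the Wick-like ordering without controllability conditions and reduced the resulting cascade to a block Jacobi matrix. We have also represented the phase contributions to a Hardy-Schatten norm as a positive mixture of shifted first-order profiles. This has given the best possible relative error bounds for a pole-adapted quadrature at every real order $q\geq2$, independent of the poles and the dimensions. As a result, $O(n/\sqrt\eps)$ values of the transfer function give all the norms of orders $3\leq q\leq\infty$ with relative error at most $\eps$. For $1<q<2$, the mixture representation remains valid, but its kernel is unbounded, so that it provides only the lower bound in (\ref{sharp}).

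\end{document}
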